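# The Price of Stale Channel Information in Over-the-Air Online Federated Learning: Exact Latency and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air aggregation delivers the sum of the data of $N$ devices in one transmission, provided that each device knows its current channel. We determine the cost of knowing only past channels. Consider i.i.d. Rayleigh fading, a hard power limit, and polylogarithmic to subpolynomial bandwidth. Then the sum of $N$ bits takes exactly $(1+o(1))\ln N/\Lambda$ rounds, where
$$\Lambda=-\ln\inf_{0\le p\le1,\ c\ge0}\mathbb E|1+cZ|^p,\qquad Z\sim\mathcal N(0,1).$$
The converse covers all nonlinear interactive schemes, even if every device learns all past channels and all past received signals. For vectors of arbitrary dimension, we prove that $L$ rounds require a bandwidth expansion of $N^{\Omega(1/L)}$, up to a logarithmic factor. We then characterize the minimax dynamic regret of online federated learning with zero power violation. With many devices, stale channel information multiplies the error-free minimax regret by $\Theta(\sqrt{\ln H})$, until the regret becomes linear. Here $H$ is the smaller of $N$ and the ratio of local to global gradient size.

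## I. Introduction

In over-the-air (OTA) federated learning (FL), the wireless channel adds the updates of the devices [2]. The appeal is that the aggregation time does not grow with the number of devices. This depends on each device compensating its current channel, whereas the channel state information (CSI) available in practice is delayed.

Wang, Liu, Liang, and Dong [1] formulated online OTA FL with delayed losses, delayed CSI, and hard power constraints. Their algorithm, COMUDO, has $O(T^{(1+\max\{\mu,\omega\})/2})$ dynamic regret and $O(T^\nu)$ hard violation. The exponents $\mu,\nu,\omega$ measure the variation of the benchmark, the variation of the constraints, and the accumulated noise. These bounds are sublinear only if the channel settles down and the effective noise vanishes. Moreover, the delay in [1] affects only the model update, and the transmitted signal still inverts the current channel.

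This leaves a basic question open. *If everything a device transmits must be chosen from outdated CSI, how fast can the server aggregate, and how well can it learn?*

An answer has to overcome three difficulties. 1) An outdated channel may be independent of the current one, so each signal arrives with an unpredictable zero-mean gain. 2) The server broadcasts in every round, so a lower bound must allow arbitrary feedback. 3) The model dimension may far exceed the number of devices, so a lower bound must also allow coding across coordinates.

The results of this paper are the following.

- We find the exact aggregation latency, $(1+o(1))\ln N/\Lambda$, with a strong converse (Corollary 1). A scheme in which each device knows only its own past channel, and the server knows no channel, attains it.
- We prove a converse in every dimension $d$ (Theorem 4). With $d\cdot\mathrm{polylog}(N)$ subchannels, and with dimension and power polynomial in $N$, aggregation needs $\Omega(\ln N/\ln\ln N)$ rounds.
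- We determine the minimax dynamic regret with zero power violation (Corollary 2). The bounds match up to a constant with many devices, and up to the square root of an iterated logarithm in high dimension. The upper bound tolerates persistent noise and arbitrarily fluctuating channels.

## II. Related Work

### A. Over-the-Air Aggregation without Current CSI

OTA FL with noisy estimates of the current channel is studied in [3], [4]. Multi-slot aggregation [5] waits for a good channel and uses current CSI. Noncoherent methods estimate the sum from received energy [6]–[8] or from occupancy [9]. Their error guarantees decay polynomially in the number of channel uses, so they need polynomially many uses in $N$ for an exact sum. Maddah-Ali and Tse [10] showed that completely stale CSI increases the degrees of freedom of the broadcast channel. To our knowledge, no published result bounds from below the number of rounds needed for aggregation with delayed CSI.

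### B. Feedback and Control

Our scheme combines three known ideas: retransmitting a residual error [11], [12], computing modulo a lattice [13], and controlling a scalar through a random gain. For the last problem, Ranade and Sahai [14] showed that the $p$-th moment control capacity is $C_p=\max_c-\frac1p\ln\mathbb E|1+cZ|^p$. Thus $\Lambda=\sup_p pC_p$. Our converse shows that this quantity limits every communication scheme for the sum.

The converse uses a Fourier uncertainty argument in the spirit of [15]. In high dimension it also uses round elimination, an idea from communication complexity [16], and the approximate degree of the AND function [17], [18].

### C. Online Optimization

With error-free gradients, the optimal dynamic regret is of order $\sqrt{T(1+\Pi)}$ for path length $\Pi$ [19], [20]. An imposed feedback delay multiplies the regret by the square root of the delay [21], [22]. Those lower bounds withhold all information during the delay. Our devices may transmit at once, so we must prove that the channel itself creates a delay.

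## III. Online Over-the-Air Federated Learning

### A. OTA Aggregation with Stale CSI

There are $N\ge2$ devices, a model dimension $d$, and $B\ge d$ subchannels. In round $t$ the server receives
$$\mathbf y_t=\sum_{n=1}^N\mathbf h_t^n\circ\mathbf s_t^n+\mathbf z_t\in\mathbb C^B,$$
where $\circ$ is the entrywise product and the noise entries are i.i.d. $\mathcal{CN}(0,1)$. The power constraint $\|\mathbf s_t^n\|^2\le P$, with $P\ge1$, must hold for every device, round, and realization. Under *Rayleigh fading*, all channel entries are i.i.d. $\mathcal{CN}(0,1)$.

A *scheme* has a public random seed. The signal $\mathbf s_t^n$ may be any measurable function of the seed, the data of device $n$, and all channels and received signals from rounds before $t$. The output of the server after round $t$ may depend on the seed and on all channels and received signals up to round $t$.

We write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. We write $[x]\in[-\frac12,\frac12)$ for $x$ reduced modulo one, applied entrywise to vectors. Define
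$$\gamma_*=e^{-\Lambda},\qquad W=4N^2BP,\qquad \chi=\frac Bd\ln W .$$

### B. Problem Formulation

*Latency.* Device $n$ holds $\mathbf b^n\in\{0,1\}^d$. The latency $L^*$ is the least number of rounds in which some scheme outputs $\sum_n\mathbf b^n$ with probability at least $2/3$ on every input.

*Regret.* As in [1], let $\mathcal X=[-x_{\rm UB},x_{\rm UB}]^d$, which has diameter $R=2\sqrt d\,x_{\rm UB}$. In round $t$:

1. The server broadcasts a model $\mathbf x_t\in\mathcal X$.
2. The environment chooses losses $f_t^n$, using its own randomness and $\mathbf x_1,\dots,\mathbf x_t$.
3. Device $n$ observes $f_t^n$ and transmits $\mathbf s_t^n$.

The global loss is $f_t=\frac1N\sum_nf_t^n$.

**Assumption 1.** Each $f_t^n$ is convex and differentiable with $\|\nabla f_t^n\|\le D$. For some $0<G\le D$, we have $\mathbb E\|\nabla f_t(\mathbf x_t)\|^2\le G^2$ for all $t$.

The ratio $D/G$ measures how much the local gradients cancel. For independent zero-mean local gradients of size $D$, it is about $\sqrt N$. The dynamic regret is
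$$\mathrm{Reg}(T)=\mathbb E\sup\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^\circ)\big),$$
where the supremum is over all sequences in $\mathcal X$ with $\sum_{t\ge2}\|\mathbf x_t^\circ-\mathbf x_{t-1}^\circ\|\le\Pi$. Unlike the benchmark in [1], these sequences face no power constraint.

Let $\mathrm{Reg}^*(T)$ be the infimum over schemes of the supremum over environments satisfying Assumption 1. Put
$$\Gamma=1+\Pi/R,\qquad H=\min\{N,D/G\}.$$

## IV. Residual-Steered Online Learning (RESOL)

### A. Preliminaries

The upper bounds need only the following property of the channel.

**Assumption 2.** The channel entries are independent, and may be deterministic. There are $p\in(0,1]$, $c>0$, and $\gamma<1$ such that every entry $h$ satisfies $\mathbb E|1-c\,\Re(e^{\mathrm i\vartheta}h)|^p\le\gamma$, where $\vartheta$ is an independent uniform phase.

**Lemma 1.** We have $\frac12\le\gamma_*<1$. Rayleigh fading satisfies Assumption 2 for every $\gamma\in(\gamma_*,1)$. Every fixed channel sequence with $0<h_{\rm LB}\le|h|\le h_{\rm UB}$ satisfies it with $\gamma=1-h_{\rm LB}^2/(16h_{\rm UB}^2)$.

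*Proof:* First, $\mathbb E|1+cZ|^p\ge\mathbb P(Z\ge0)=\frac12$. Next,
$$\tfrac12\big(|1+x|^{1/2}+|1-x|^{1/2}\big)\le1-x^2/8\qquad(|x|\le1).$$
This inequality holds for all real $x$ after adding $Cx^4$ on the right, for some constant $C$. Taking $x=cZ$ with $c$ small gives $\gamma_*<1$. The Rayleigh claim follows because $\Re(e^{\mathrm i\vartheta}h)$ is a centered Gaussian. The last claim follows from the displayed inequality with $p=\frac12$ and $c=1/h_{\rm UB}$. ∎

### B. Residual Steering

Suppose $N'$ devices hold numbers $a^n\in[-1,1]$ with sum $S$. Set
$$L=\Big\lceil\frac{\ln(128N')}{\ln(1/\gamma)}\Big\rceil,\qquad P_0=2^{11}c^2L.\tag{1}$$
A *lane* uses one subchannel for $L$ rounds and has a public frequency $\omega\in\mathbb R$.

**Algorithm 1** (one lane, at device $n$)

1. Set $r_0^n=[\omega a^n]$.
2. In round $t=1,\dots,L$, draw a uniform phase $\vartheta_t^n$ and transmit $2\sqrt{P_0}\,e^{\mathrm i\vartheta_t^n}r_{t-1}^n$.
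3. After learning $h_t^n$, set $\xi_t^n=c\,\Re(e^{\mathrm i\vartheta_t^n}h_t^n)$ and $r_t^n=[r_{t-1}^n(1-\xi_t^n)]$.

The server forms the lane output $Y=\frac{c}{2\sqrt{P_0}}\sum_t\Re y_t$.

**Lemma 2.** Every symbol has power at most $P_0$. Moreover, $Y\equiv\omega S+\varepsilon\pmod 1$, where $\mathbb E|\varepsilon|\le1/64$ for every $\omega$.

*Proof:* The power bound holds because $|r_t^n|\le\frac12$. The contribution of device $n$ to $Y$ telescopes:
$$\sum_t\xi_t^nr_{t-1}^n\equiv r_0^n-r_L^n\equiv\omega a^n-r_L^n\pmod1.$$
Since $|r_t^n|\le|r_{t-1}^n|\,|1-\xi_t^n|$, we have $\mathbb E|r_L^n|\le\mathbb E|r_L^n|^p\le\gamma^L\le1/(128N')$. The noise in $Y$ has variance $c^2L/(8P_0)=128^{-2}$. ∎

**Remark 1.** The gain $\xi$ has mean zero, so $\mathbb E|1-\xi|^p\ge1$ for $p\ge1$. A mean-square analysis of this recursion would therefore show no progress. Only moments of order less than one contract.

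### C. RESOL Algorithm

To sum $d$ coordinates with accuracy $\Delta\in(0,1]$ and failure probability $\delta$, we run
$$J=\big\lceil32\ln\big(17N'd/(\Delta\delta)\big)\big\rceil$$
parallel lanes per coordinate. Their frequencies are i.i.d. uniform on $[-1/\Delta,1/\Delta]$.

**Algorithm 2** (one coordinate, at the server)

1. Form the lane outputs $Y_1,\dots,Y_J$.
2. Output a maximizer $\hat S$ of $\sum_j\cos2\pi(Y_j-\omega_jv)$ over $v\in\frac\Delta8\mathbb Z\cap[-N',N']$.

For learning, take $N'=\min\{N,\lceil D^2/G^2\rceil\}$ and $\Delta=\delta=G^2/(5dD^2T)$. Divide time into blocks of $L$ rounds, and let $\mathbf w_0=\mathbf w_1=\mathbf 0$.

In block $k$ the server broadcasts $\mathbf w_{k-1}$, and device $n$ accumulates its gradients into $\mathbf g_k^n$. In block $k+1$, a fresh uniform sample of $N'$ devices sums the vectors $\mathbf g_k^n/(LD)$ by Algorithms 1 and 2. The server then sets
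$$\hat{\mathbf g}_k=\frac{LD}{N'}\hat{\mathbf S},\qquad\mathbf w_{k+1}=\mathrm{Proj}_{\mathcal X}(\mathbf w_k-\eta\hat{\mathbf g}_k),\qquad\eta=\frac RG\sqrt{\frac{\Gamma}{TL}}.$$

## V. Performance Bounds

### A. Bounding the Latency and Regret from Above

**Theorem 1.** Let Assumption 2 hold, with $B\ge dJ$ and $P\ge dJP_0$. Then Algorithms 1 and 2 never violate the power constraint. After $L$ rounds, $\|\hat{\mathbf S}-\mathbf S\|_\infty<\Delta$ with probability at least $1-\delta$.

*Proof:* By Lemma 2, $\mathbb E\cos2\pi(Y_j-\omega_jv)$ is within $2\pi/64<0.1$ of $(\sin x)/x$, where $x=2\pi(S-v)/\Delta$.

Some grid point $v_0$ is within $\Delta/8$ of $S$, and there $(\sin x)/x\ge0.9$. If $|S-v|\ge\Delta$, then $(\sin x)/x\le0.16$. Hence the score differences between $v_0$ and such a $v$ have mean at least $\frac12$ in each lane. They are independent and lie in $[-2,2]$.

By Hoeffding's inequality, $v$ scores at least as much as $v_0$ with probability at most $e^{-J/32}$. Take a union bound over the $d$ coordinates and at most $17N'/\Delta$ grid points. ∎

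**Theorem 2.** Let Assumptions 1 and 2 hold, with $B\ge dJ$ and $P\ge dJP_0$. Then RESOL has zero power violation and
$$\mathrm{Reg}(T)=O\big(RG\min\{T,\sqrt{T\Gamma L}\}\big).$$
For fixed $\gamma$, its parameters satisfy $L=O(\ln 2H)$ and $J=O(\ln(2dTD/G))$.

*Proof:* The parameter bounds follow from $N'\le2H^2$. Convexity gives $\mathrm{Reg}(T)\le RGT$, so assume $T\ge L$. Extend the run with zero losses so that every block is aggregated.

We use the standard bound for projected gradient descent [19]. If $\mathbf w_{k+1}=\mathrm{Proj}_{\mathcal X}(\mathbf w_k-\eta\mathbf a_k)$, and $\mathbf u_k\in\mathcal X$ has path length at most $\Pi$, then
$$\sum_k\langle\mathbf a_k,\mathbf w_k-\mathbf u_k\rangle\le\frac{R^2\Gamma}\eta+\frac\eta2\sum_k\|\mathbf a_k\|^2.\tag{2}$$

Let $\mathbf g_k$ and $\tilde{\mathbf g}_k$ be the averages of $\mathbf g_k^n$ over all devices and over the sample, respectively. Let $\sigma_k$ be the sum of $\|\nabla f_t(\mathbf x_t)\|$ over block $k$. Assumption 1, the sample size, and Theorem 1 give
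$$\mathbb E\sigma_k^2\le L^2G^2,\qquad\mathbb E\|\mathbf g_k-\tilde{\mathbf g}_k\|^2\le L^2G^2,$$
$$\mathbb E\|\tilde{\mathbf g}_k-\hat{\mathbf g}_k\|^2\le dL^2D^2(\Delta^2+4\delta)\le L^2G^2/T.$$

Linearize the losses, and replace the benchmark in block $k$ by its first value $\mathbf u_k$. If $\Pi_k$ is its path length within the block, the replacement costs at most
$$\sum_k\sigma_k\min\{R,\Pi_k\}\le\eta\sum_k\sigma_k^2+\frac{R\Pi}{4\eta}.$$
The remaining regret in block $k$ is
$$\langle\mathbf g_k,\mathbf w_{k-1}-\mathbf w_k\rangle+\big\langle\hat{\mathbf g}_k+(\tilde{\mathbf g}_k-\hat{\mathbf g}_k)+(\mathbf g_k-\tilde{\mathbf g}_k),\ \mathbf w_k-\mathbf u_k\big\rangle .$$

The first term is at most $\eta\sigma_k\|\hat{\mathbf g}_{k-1}\|$, where $\hat{\mathbf g}_0=\mathbf 0$. The terms with $\hat{\mathbf g}_k$ are bounded by (2). The terms with $\tilde{\mathbf g}_k-\hat{\mathbf g}_k$ contribute at most $2RG\sqrt T$ in expectation.

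For the last terms, follow [23] and let $\mathbf w_k'$ be gradient descent run on $\mathbf g_k-\tilde{\mathbf g}_k$. The sample is drawn after $\mathbf w_k$ and $\mathbf w_k'$ are determined, so $\mathbb E\langle\mathbf g_k-\tilde{\mathbf g}_k,\mathbf w_k-\mathbf w_k'\rangle=0$. The rest is bounded by (2) applied to $\mathbf w_k'$.

There are at most $2T/L$ blocks, so the total is $O(R^2\Gamma/\eta+\eta TLG^2+RG\sqrt T)$. Substituting $\eta$ completes the proof. ∎

### B. Bounding What the Server Can Learn

From now on the fading is Rayleigh, and the scheme is arbitrary with $L\le N$ rounds. We condition on its seed.

We allow $K$ disjoint groups of devices. All members of group $g$ hold the same $\mathbf b^g\in\{0,1\}^{d'}$, and the other devices hold no data. The target is $\mathbf S=\sum_g\mathbf b^g$. The symbol $\mathbb E_{\mathbf b}$ always denotes the average over independent uniform bits.

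Identify $\mathbb C^{BL}$ with $\mathbb R^m$, where $m=2BL$. Treat the received sequence $\mathbf y\in\mathbb R^m$ as a *fixed parameter*, and substitute it for the feedback in all encoders. Let $\mathbf v^g(\mathbf b^g)\in\mathbb R^m$ be the resulting total faded signal of group $g$. With $\mathbf y$ fixed, the transmitted signals of round $t$ depend only on the data and the earlier channels $\mathbf h_{<t}$.

Fix an integer $M>K$ and let $\mathbb T=(M^{-1}\mathbb Z/\mathbb Z)^{d'}$. For $\alpha\in\mathbb T$ and $\mathbf u\in W^{-1}\mathbb Z^m$, define
$$\Phi(\alpha,\mathbf u)=\prod_g\mathbb E_{\mathbf b}\,\mathrm e\big(\langle\alpha,\mathbf b^g\rangle+\langle\mathbf u,\mathbf v^g(\mathbf b^g)\rangle\big),\qquad\Psi(\alpha)=\sum_{\mathbf u}e^{-\pi^2\|\mathbf u\|^2}|\Phi(\alpha,\mathbf u)|.$$
Comparing a sum with an integral gives
$$\sum_{\mathbf u}e^{-\pi^2\|\mathbf u\|^2/2}\le\big(1+W\sqrt{2/\pi}\big)^m\le W^m.\tag{3}$$

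The next lemma shows that the server cannot locate $\mathbf S$ if $\Psi$ is negligible outside a small set.

**Lemma 3.** Let the data have density $\nu(\mathbf S)=\sum_{\beta\in Q}\hat\nu_\beta\,\mathrm e(\langle\beta,\mathbf S\rangle)$ with respect to uniform bits, where $Q=-Q\subset\mathbb T$. Suppose that sets $\mathcal E=\mathcal E(\mathbf y,\mathbf h)\subset\mathbb T$ satisfy $|\mathcal E+Q|\le\mu M^{d'}$ and
$$\mathbb E_{\mathbf h}\Big(M^{-d'}\sum_{\alpha\notin\mathcal E}\Psi(\alpha)\Big)\le\epsilon\quad\text{for every }\mathbf y.\tag{4}$$
Then any list of at most $\ell$ candidates computed by the server contains $\mathbf S$ with probability at most
$$2/W+\ell\mu+\ell\|\hat\nu\|_1\epsilon .$$

*Proof:* The current channels are independent of the current signals, so $\mathbb E\|\mathbf y\|^2\le L(NP+B)\le W/2$. Hence $\mathbf y$ lies outside $\Omega=[-W/2,W/2)^m$ with probability at most $2/W$.

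Given the data and channels, $\mathbf y$ has density $\pi^{-m/2}e^{-\|\mathbf y-\mathbf v\|^2}$, where $\mathbf v$ is the total faded signal with feedback $\mathbf y$. By Poisson summation, this density is at most
$$\tilde p=\sum_{\mathbf k\in\mathbb Z^m}\pi^{-m/2}e^{-\|\mathbf y-\mathbf v+W\mathbf k\|^2}=W^{-m}\sum_{\mathbf u}e^{-\pi^2\|\mathbf u\|^2}\mathrm e(\langle\mathbf u,\mathbf v-\mathbf y\rangle).$$
Integrating in the order $\mathbf y_L,\dots,\mathbf y_1$ shows that $\int_\Omega\tilde p\,d\mathbf y=1$.

Put $F(\mathbf a)=\mathbb E_{\mathbf b}\big(\nu(\mathbf S)\mathbf 1\{\mathbf S=\mathbf a\}\tilde p\big)\ge0$ and $\hat F(\alpha)=\sum_{\mathbf a}F(\mathbf a)\mathrm e(\langle\alpha,\mathbf a\rangle)$. Positivity and the expansion of $\tilde p$ give, respectively,
$$|\hat F(\alpha)|\le\hat F(0),\qquad|\hat F(\alpha)|\le W^{-m}\sum_{\beta\in Q}|\hat\nu_\beta|\Psi(\alpha+\beta).$$
Use the first bound on $\mathcal E+Q$ and the second elsewhere. Since $M>K$, Fourier inversion yields
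$$\max_{\mathbf a}F(\mathbf a)\le\mu\hat F(0)+W^{-m}\|\hat\nu\|_1M^{-d'}\sum_{\alpha\notin\mathcal E}\Psi(\alpha).$$
The probability of success with $\mathbf y\in\Omega$ is at most $\ell\,\mathbb E_{\mathbf h}\int_\Omega\max F\,d\mathbf y$. Finally, $\int_\Omega\hat F(0)\,d\mathbf y=1$, and $\Omega$ has volume $W^m$. ∎

### C. Bounding the Latency of a Scalar Sum

For $d'=1$, each factor of $\Phi$ is determined by a controlled Gaussian walk on the circle. The following potential limits how fast such a walk can approach zero.

**Lemma 4.** For each $\theta\in(0,\gamma_*)$ there are $c_\theta>0$ and a 1-periodic function $V$ such that, for all $x\in\mathbb R$ and $\sigma\ge0$,
$$c_\theta[x]^2\le V(x)\le1-|\cos\pi x|,\qquad\mathbb EV(x+\sigma Z)\ge\theta V(x).$$

*Proof:* Let $c_0=3/(1-\theta)$. On $[0,2]\times[0,c_0]$, consider the continuous functions
$$I_\kappa(p,c)=\mathbb E\Big(|1+cZ|^p\,e^{-\frac\kappa2\ln^2|1+cZ|}\,\mathbf 1\{|Z|\le1/\kappa\}\Big).$$
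As $\kappa\downarrow0$, they increase to $\mathbb E|1+cZ|^p$. This limit is at least $\gamma_*$, by definition for $p\le1$ and by Jensen's inequality for $p\ge1$. By compactness, some $\kappa\in(0,1]$ has $I_\kappa>\theta$ everywhere. Taking $c=0$ shows that $\mathbb P(|Z|\le1/\kappa)>\theta$.

Define a continuous $\psi$ by $\psi(z)=0$ for $z\ge0$ and $\psi'(z)=\min\{2,-\kappa z\}$ for $z<0$. Then
$$\psi(z+t)\ge\psi(z)+\psi'(z)t-\kappa t^2/2.\tag{5}$$
Let $x_0=\kappa/(8c_0)$ and $V_0(x)=\exp\psi\big(\ln(|[x]|/x_0)\big)$, with $V_0=0$ on the integers.

The function $V_0$ is nondecreasing in $|[x]|$. It equals one for $|[x]|\ge x_0$, and it is a constant multiple of $[x]^2$ near the integers. A small multiple $V$ of $V_0$ therefore satisfies the two-sided bound.

It remains to prove the drift inequality for $V_0$. By symmetry, assume $0<x\le\frac12$. Put $a=\min\{x,x_0\}$.

*Case 1: $\sigma\ge c_0a$.* The density of $[x+\sigma Z]$ is at most $1+1/(\sigma\sqrt{2\pi})$. Thus
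$$\mathbb P\big(|[x+\sigma Z]|<a\big)\le2a+a/\sigma\le3/c_0=1-\theta .$$
On the complement, $V_0(x+\sigma Z)\ge V_0(a)=V_0(x)$.

*Case 2: $\sigma<c_0a$.* On the event $|Z|\le1/\kappa$ we have $|\sigma Z|\le\frac18$. If $x>\frac14$, then $V_0(x+\sigma Z)=1$ on this event, which suffices.

If $x\le\frac14$, then $|[x+\sigma Z]|=x|1+cZ|$ on this event, where $c=\sigma/x\le c_0$. By (5),
$$\mathbb EV_0(x+\sigma Z)\ge V_0(x)\,I_\kappa\big(\psi'(\ln(x/x_0)),c\big)\ge\theta V_0(x).\qquad∎$$

**Lemma 5.** Let $d'=1$ and $\theta\in(0,\gamma_*)$. For every $\mathbf y$ and $\alpha$,
$$\mathbb E_{\mathbf h}\Psi(\alpha)\le W^{2BL}\exp\big(-c_\theta K\theta^L[\alpha]^2\big).$$

*Proof:* Fix $\mathbf u$, and put $X_t^g=\alpha+\sum_{\tau\le t}\langle\mathbf u_\tau,\mathbf v_\tau^g(1)-\mathbf v_\tau^g(0)\rangle$. Then $|\Phi(\alpha,\mathbf u)|=\prod_g|\cos\pi X_L^g|$.

Given $\mathbf h_{<t}$, the increments $X_t^g-X_{t-1}^g$ are centered Gaussians, independent across groups. By Lemma 4,
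$$\prod_g\big(1-\theta^{L-t}V(X_t^g)\big),\qquad t=0,\dots,L,$$
is a supermartingale. Its final value is at least $|\Phi|$. Its initial value is at most $\exp(-c_\theta K\theta^L[\alpha]^2)$. Now sum over $\mathbf u$ using (3). ∎

**Theorem 3.** For each $\theta\in(0,\gamma_*)$ there is a constant $C_\theta$ such that every $L$-round scheme for the sum of $N$ independent uniform bits satisfies
$$\mathbb P(\hat S=S)\le C_\theta\sqrt{\frac{BL\ln W}{N\theta^L}}.$$

*Proof:* The claim is trivial for $L>N$. Otherwise apply Lemma 3 with $K=N$, $M=N+1$, $\nu=1$, and $\ell=1$. Take
$$\mathcal E=\{\alpha:|[\alpha]|\le\alpha_0\},\qquad\alpha_0^2=\frac{3BL\ln W}{c_\theta N\theta^L}.$$
Then we may use $\mu=2\alpha_0+1/N$, and Lemma 5 gives $\epsilon=W^{-BL}$. The success probability is at most $3/W+1/N+2\alpha_0$. ∎

### D. Bounding the Latency in Every Dimension

Theorem 3 says nothing when $B\ge N$, which is the case for large models. We handle this case by removing one round at a time. Each removal shrinks the set of devices by a factor polynomial in $\chi$.

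We use the following result ([17]; see also [18, Theorem 1]).

**Fact.** There is a constant $C_0\ge1$ such that, for all $B\ge1$ and $a\ge0$, some real multilinear polynomial of degree at most $C_0\sqrt{B(a+2)}$ is within $e^{-a}/2$ of $\prod_{j=1}^Bz_j$ on $\{0,1\}^B$.

By multilinearity, the approximation also holds on $[0,1]^B$. Define
$$s_0=2200,\qquad\mathcal B=\{\alpha\in\mathbb T:\|[\alpha]\|\le\sqrt{d'}/s_0\},\qquad A=20BL\ln W .$$

**Lemma 6.** The following holds for a sufficiently large absolute constant $C_3$. Let $N\ge C_3$, $L\le\ln N$, $d'=d\ge C_3\chi^4$, and $M\le W$. Let $q=\lceil C_3\chi^6\rceil$, and let $K_0$ be the least even integer that is at least $s_0^2A/d$. Suppose $K=K_0q^L\le N$. Then (4) holds with $\epsilon=W^{-2BL}$ for sets $\mathcal E$ that are each covered by at most $e^d$ translates of $\mathcal B$.

*Proof:* Fix $\mathbf y$. Put $k=\lfloor d/(11L\ln W)\rfloor$ and $a=2A/q$. Since $L\le\ln W\le\chi$, we have
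$$\frac{k^2}B\ge\frac d{484\chi^4},\qquad a+2\le\frac{42d}{C_3\chi^4}.$$
For large $C_3$, it follows that $C_0\sqrt{B(a+2)}\le k$ and $a\le k$.

*Step 1: a tree of device sets.* Arrange the groups in a $q$-ary tree. A node at level $t$ is a set of $K_0q^t$ groups, partitioned among its $q$ children. The root has level $L$. Let
$$\mathcal U_t=\{\mathbf u\in W^{-1}\mathbb Z^{2Bt}:\|\mathbf u\|_\infty\le2^{L-t}W\}.$$
Each coordinate takes at most $W^3$ values.

For a node $\mathcal G$, let $\Phi_{\mathcal G}^t$ be defined as $\Phi$, using only the groups in $\mathcal G$ and the first $t$ rounds. For $\mathcal G$ at level $t$, put
$$\mathcal E(\mathcal G)=\{\alpha:|\Phi_{\mathcal G}^t(\alpha,\mathbf u)|^2\ge e^{-A}\text{ for some }\mathbf u\in\mathcal U_t\}.$$
At a leaf,
$$|\Phi_{\mathcal G}^0|^2=\prod_i\cos^{2K_0}(\pi\alpha_i)\le e^{-4K_0\|[\alpha]\|^2},$$
so $\mathcal E(\mathcal G)\subset\mathcal B$.

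*Step 2: a good event.* Let $\Xi_{\mathcal G}^t=\mathbb E\big(|\Phi_{\mathcal G}^t|^2\mid\mathbf h_{<t}\big)$. Call $\mathbf h$ *good* if $|\Phi_{\mathcal G}^t|^2\le e^A\,\Xi_{\mathcal G}^t$ for every $t\ge1$, every node $\mathcal G$ at level $t$, every $\alpha$, and every $\mathbf u\in\mathcal U_t$.

There are at most $W\cdot W^B\cdot W^{6BL}\le W^{8BL}$ such conditions. By Markov's inequality, $\mathbf h$ is good except with probability $W^{-12BL}$.

Fix a good $\mathbf h$ and a node $\mathcal G$ at level $t\ge1$. In Steps 3 and 4 we cover $\mathcal E(\mathcal G)$ by $W^{11k}$ translates of the sets of its children.

*Step 3: reducing round $t$ to $k$ subchannels.* Let $\alpha\in\mathcal E(\mathcal G)$, and choose a witness $\mathbf u$ for it. Then $\Xi_{\mathcal G}^t\ge e^{-2A}$. Given $\mathbf h_{<t}$, the children use independent channels, so $\Xi_{\mathcal G}^t=\prod_{\mathcal G'}\Xi_{\mathcal G'}^t$. Hence some child $\mathcal G'$ has $\Xi_{\mathcal G'}^t\ge e^{-a}$.

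Let $\mathbf b,\mathbf b'$ be independent uniform data for this child. Define
$$\phi_\alpha(\mathbf b)=\prod_{g\in\mathcal G'}\mathrm e\big(\langle\alpha,\mathbf b^g\rangle+\langle\mathbf u_{<t},\mathbf v_{<t}^g(\mathbf b^g)\rangle\big),\qquad F_\alpha(\mathbf b,\mathbf b')=\phi_\alpha(\mathbf b)\overline{\phi_\alpha(\mathbf b')}.$$
Averaging over the Gaussian channels of round $t$ gives
$$\Xi_{\mathcal G'}^t=\mathbb E_{\mathbf b,\mathbf b'}\Big(F_\alpha\prod_{j=1}^Bz_j\Big),\qquad z_j=\exp\Big(-\pi^2|u_{t,j}|^2\sum_n|s_{t,j}^n(\mathbf b)-s_{t,j}^n(\mathbf b')|^2\Big)\in[0,1].$$
Here $n$ ranges over the devices of $\mathcal G'$, and $u_{t,j}\in\mathbb C$ is the entry of $\mathbf u$ for round $t$ and subchannel $j$.

Replace $\prod_jz_j$ by the polynomial from the Fact. It has at most $(B+1)^k$ monomials and is bounded by 2 on the cube. By Möbius inversion, each coefficient has modulus at most $2^{k+1}$. Therefore some set $\mathcal J$ with $|\mathcal J|\le k$ satisfies
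$$\Big|\mathbb E_{\mathbf b,\mathbf b'}\Big(F_\alpha\prod_{j\in\mathcal J}z_j\Big)\Big|\ge\zeta:=\frac{e^{-a}}{4(2B+2)^k}.\tag{6}$$
Since $a\le k\le B$ and $W$ is large, we have $2/\zeta^2\le W^{3k}\le e^A$.

Label $\alpha$ by $\mathcal G'$, $\mathcal J$, and $(u_{t,j})_{j\in\mathcal J}$. There are at most $q(B+1)^kW^{6k}\le W^{8k}$ labels.

*Step 4: removing round $t$.* Fix a label. The function $\prod_{j\in\mathcal J}z_j$ is now the same for every $\alpha$, and its $L^2$ norm is at most one. The functions $F_\alpha$ are unit vectors in $L^2$. For frequencies $\alpha,\alpha'$ with witnesses $\mathbf u,\mathbf u'$,
$$\langle F_\alpha,F_{\alpha'}\rangle=\big|\Phi_{\mathcal G'}^{t-1}(\alpha-\alpha',\mathbf u_{<t}-\mathbf u_{<t}')\big|^2,\qquad\mathbf u_{<t}-\mathbf u_{<t}'\in\mathcal U_{t-1}.\tag{7}$$

Choose a maximal family $\alpha_1,\dots,\alpha_I$ with this label whose pairwise inner products are less than $\zeta^2/2$. Sum (6) over the family with suitable unit phases. The Cauchy–Schwarz inequality gives
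$$I\zeta\le\sqrt{I+I^2\zeta^2/2},$$
so $I\le2/\zeta^2\le W^{3k}$.

By maximality, every $\alpha$ with this label has $\langle F_\alpha,F_{\alpha_i}\rangle\ge\zeta^2/2\ge e^{-A}$ for some $i$. By (7), $\alpha\in\alpha_i+\mathcal E(\mathcal G')$. Over all labels, we have used at most $W^{11k}$ translates.

*Step 5: conclusion.* For good $\mathbf h$, let $\mathcal E$ be the set of the root. By induction, it is covered by $W^{11kL}\le e^d$ translates of $\mathcal B$. For $\alpha\notin\mathcal E$, split $\Psi(\alpha)$ according to whether $\mathbf u\in\mathcal U_L$. By (3),
$$\Psi(\alpha)\le W^{2BL}\big(e^{-A/2}+e^{-W^2}\big)\le2W^{-8BL}.$$
For other $\mathbf h$, take $\mathcal E=\emptyset$ and use $\Psi\le W^{2BL}$. The left side of (4) is then at most $3W^{-8BL}\le W^{-2BL}$. ∎

The next theorem shows that the sum stays uncertain even when its coordinates are known in advance to within $O(1)$ on average. The regret bound needs this stronger form.

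**Theorem 4.** There are absolute constants $C_1,C_2\ge1$ with the following property. Let $H'\le N$ and $L\ge1$ satisfy
$$H'\ge C_13^LBL\ln W\qquad\text{or}\qquad H'\ge\chi^{C_1L}.\tag{8}$$
Then there are an even $K\le H'$ and a law for $\mathbf b^1,\dots,\mathbf b^K\in\{0,1\}^d$ such that $\mathbb E(S_i-K/2)^4\le C_2$ for every $i$, and every $L$-round scheme satisfies
$$\mathbb P\big(\|\hat{\mathbf S}-\mathbf S\|^2\le d\big)\le\tfrac12 .$$
In particular, $L^*>\ln N/(C_1\ln\chi)$ in every dimension.

*Proof:* For large $C_1$, condition (8) forces $N$ to be large and $L\le\ln N$.

*The law.* For even $K\le N$ and $d'\le d$, let $M=(2K+1)s_0\le W$. Define
$$\mathsf D(x)=\frac1{2K+1}\sum_{|j|\le K}\mathrm e(jx/M),\qquad\nu(\mathbf S)\propto\prod_{i=1}^{d'}\mathsf D(S_i-K/2)^6 .$$
We have $\mathsf D(0)=1$ and $|\mathsf D(x)|\le s_0/(2|x|)$ for $0<|x|\le K/2$.

Under uniform bits, $K/2$ is the most likely value of $S_i$, and its probability is at least $1/(K+1)$. Hence $\|\hat\nu\|_1\le(K+1)^{d'}$. For the same reason, $\mathbb P(S_i=K/2+x)\le\mathsf D(x)^6$ under the new law, which proves the fourth moment bound. The frequencies of $\nu$ lie in $Q=\{\beta:\|[\beta]\|_\infty\le3/s_0\}$.

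*A sufficient condition.* By a volume comparison, a ball of radius $\varrho\sqrt{d'}$ with $\varrho\ge1$ contains at most $(7\varrho)^{d'}$ integer points. So the list of integer points within $\sqrt{d'}$ of $\hat{\mathbf S}$ has size at most $\ell=7^{d'}$.

If $\mathcal E$ is covered by $e^{d'}$ translates of $\mathcal B$, the same count allows $\mu=(28e/s_0)^{d'}$. Thus $\ell\mu\le\frac14$ and $\ell\|\hat\nu\|_1\le W^{BL}$. If (4) also holds with $\epsilon=W^{-2BL}$, then Lemma 3 gives
$$\mathbb P\big(\|\hat{\mathbf S}-\mathbf S\|^2\le d'\big)\le\tfrac14+3/W\le\tfrac12 .$$

*Case 1: $H'\ge C3^LBL\ln W$, for a large absolute $C$.* Take $d'=1$, the largest even $K\le H'$, and $\mathcal E=\mathcal B$. Lemma 5 with $\theta=\frac13$ gives the required $\epsilon$.

Now copy each bit into all $d$ coordinates. If an estimate is within $\sqrt d$ of the vector sum, the average of its coordinates is within one of the scalar sum. The claim follows. This case covers the first condition in (8). For large $C_1$, it also covers the second when $d<C_3\chi^4$, since then $B\ln W<C_3\chi^5$.

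*Case 2: $H'\ge\chi^{C_1L}$ and $d\ge C_3\chi^4$.* Apply Lemma 6. Its number of groups satisfies
$$K\le(20s_0^2\chi^2+2)(2C_3\chi^6)^L\le\chi^{C_1L}\le H'$$
for large $C_1$, because $\chi>2$. ∎

### E. Bounding the Regret from Below

Within a block of $L$ rounds, the server may learn something about the sum. The environment below cancels this knowledge by subtracting a conditional mean. Theorem 4 ensures that a substantial gradient remains.

**Theorem 5.** If $L\ge1$ satisfies (8) with $H'=H$, then
$$\mathrm{Reg}^*(T)=\Omega\big(RG\min\{T,\sqrt{T\Gamma L}\}\big).$$

*Proof:* Replacing $L$ by $\min\{L,T\}$, we may assume $L\le T$. Fix a scheme. Take $K$ and the law from Theorem 4, and form $K$ groups of $\lfloor N/K\rfloor$ devices.

Divide time into $n_e=\min\{\lfloor\Gamma\rfloor,\lfloor T/L\rfloor\}$ epochs. Each epoch consists of $n_b=\lfloor T/(n_eL)\rfloor$ blocks of $L$ rounds. Unused devices and rounds receive zero losses.

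*The environment.* In each block, draw fresh data with sum $\mathbf S$. Let $\bar{\mathbf S}_t$ be the conditional mean of $\mathbf S$ given the data of earlier blocks and $\mathbf x_1,\dots,\mathbf x_t$. This is defined recursively in $t$. Each device in group $g$ receives
$$f_t^n(\mathbf x)=\frac\lambda{\sqrt d}\Big\langle\mathbf b^g-\frac{\bar{\mathbf S}_t}K,\ \mathbf x\Big\rangle,\qquad\lambda=\frac{GK}{C_2^{1/4}}.$$
The local gradients have norm at most $\lambda\le D$. The global gradient is
$$\nabla f_t=\frac{\lambda'}{\sqrt d}(\mathbf S-\bar{\mathbf S}_t),\qquad\frac\lambda{2K}\le\lambda'\le\frac\lambda K.$$
Since $\mathbb E\|\mathbf S-\bar{\mathbf S}_t\|^2\le d\sqrt{C_2}$, Assumption 1 holds. The definition of $\bar{\mathbf S}_t$ also gives $\mathbb Ef_t(\mathbf x_t)=0$.

*One block.* Condition on the seed and on the entire history before the block. Then $\bar{\mathbf S}_t$ is a function of the channels and received signals before round $t$. The block is therefore an $L$-round scheme for the fresh data, and the block average of $\bar{\mathbf S}_t$ is an estimator of $\mathbf S$.

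Let $\mathbf X_k=\sum_{t\in\text{block }k}(\mathbf S-\bar{\mathbf S}_t)$. Theorem 4 and Jensen's inequality give
$$\mathbb E\|\mathbf X_k\|^2\ge L^2d/2,\qquad\mathbb EX_{k,i}^4\le16C_2L^4.$$

*One epoch.* The $\mathbf X_k$ are martingale differences with respect to the data and models up to the end of each block. Let $\mathbf X$ be their sum over an epoch, and let $X$ be a uniformly chosen coordinate of $\mathbf X$.

Orthogonality gives $\mathbb EX^2\ge n_bL^2/2$. Burkholder's inequality gives $\mathbb EX^4=O(n_b^2L^4)$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}=\Omega(L\sqrt{n_b}).$$

In each epoch, use the benchmark $-x_{\rm UB}\,\mathrm{sign}(\mathbf X)$. Its total path length is at most $(n_e-1)R\le\Pi$. The expected regret per epoch is
$$\lambda'\sqrt d\,x_{\rm UB}\,\mathbb E|X|=\Omega(RGL\sqrt{n_b}).$$
Summing over epochs gives $\Omega(RG\sqrt{Tn_eL})$, which is the claimed bound. ∎

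### F. Reaching the Exact Latency and the Minimax Regret

**Corollary 1** (exact latency). Under Rayleigh fading, let $N\to\infty$ with
$$\frac B{d\ln N}\to\infty,\qquad\frac P{d\ln^2N}\to\infty,\qquad B\ln P=N^{o(1)}.$$
Then
$$L^*=(1+o(1))\frac{\ln N}\Lambda .$$
For each fixed $\varepsilon\in(0,1)$, the best worst-case success probability tends to one with $(1+\varepsilon)\ln N/\Lambda$ rounds. It is $N^{-\Omega(1)}$ with $(1-\varepsilon)\ln N/\Lambda$ rounds.

*Proof:* Apply Theorem 1 with $\Delta=\frac12$, $\delta=1/N$, and $\gamma$ close to $\gamma_*$, and round the output. For the converse, apply Theorem 3 to one coordinate with $\theta$ close to $\gamma_*$. ∎

**Corollary 2** (minimax regret). Under Rayleigh fading, let $B$ and $P$ meet the requirements of Theorem 2 for a fixed $\gamma$. If $H$ exceeds an absolute constant and $B\ln W\le\sqrt H$, then
$$\mathrm{Reg}^*(T)=\Theta\Big(RG\min\Big\{T,\sqrt{T(1+\Pi/R)\ln H}\Big\}\Big).$$
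In every dimension, the same upper bound holds for $H\ge2$. The lower bound holds with $\ln H/\ln\chi$ in place of $\ln H$ whenever $H\ge\chi^{C_1}$.

*Proof:* The upper bounds are Theorem 2. For the lower bounds, use Theorem 5 with $L=\lfloor\frac14\ln H\rfloor$ and with $L=\lfloor\ln H/(C_1\ln\chi)\rfloor$, respectively. ∎

**Remark 2.** Suppose $D/G=\sqrt N$, that $d$ and $T$ are polynomial in $N$, and that $B=dJ$ and $P=dJP_0$. The two bounds then match for $d\le N^{1/5}$ and large $N$. For larger $d$, they differ by a factor $O(\sqrt{\ln\ln N})$.

**Remark 3.** For $\Pi=O(T^\mu)$, RESOL has $O(T^{(1+\mu)/2})$ dynamic regret and zero violation. This holds under persistent noise and arbitrary channel fluctuation within $[h_{\rm LB},h_{\rm UB}]$, where the bounds of [1] are linear in $T$. RESOL uses $J$ times as many subchannels as [1]. With exactly $d$ subchannels, the lanes can run one after another in blocks of length $JL$. The proof of Theorem 2 then loses only a factor $\sqrt J$.

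**Remark 4.** Numerically, $\Lambda\approx0.04$; no proof uses this value. The optimal latency is thus about $25\ln N$ rounds. Corollary 1 shows that this large constant is a property of the channel, and that neither output feedback nor knowledge of the other devices' past channels improves it.

## VI. Conclusions

When transmitters know only past channels, OTA aggregation over Rayleigh fading with subpolynomial bandwidth takes $(1+o(1))\ln N/\Lambda$ rounds. Coding across a large model at polylogarithmic bandwidth expansion can save at most an iterated logarithmic factor. For online FL with many devices and hard power constraints, this latency raises the minimax dynamic regret by a factor $\Theta(\sqrt{\ln H})$.

Three limitations remain. The iterated logarithmic gap in high dimension is open. The upper bounds assume that past CSI is exact. The regret lower bound uses an environment that reacts to the broadcast models, and we have not determined the minimax regret against oblivious environments.
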